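# Training Contractive Integral Operators without Back-propagation: A Global Guarantee and Matching NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fredholm Integral Neural Operator (FREDINO) fits the equation $f=g+\int K\,G(f)$ to observed solutions by minimizing a non-convex loss. We study how well this can be done. Let the kernel range over a closed convex set on which the operator is a $\rho$-contraction in $L^2$, and let $G(f)$ stay bounded during training. We prove that projected Jacobian-free training approaches the global minimum to within any factor larger than $1/(1-\rho^2)$, from every initialization and on arbitrary data. For vector-valued equations with kernels of operator norm at most $\rho$, every factor smaller than $1/(1-\rho^2)$ is NP-hard for a suitable fixed non-linearity. For scalar ReLU equations and $\rho$ near one, a fixed power of $1/(1-\rho)$ is NP-hard. The exact gradient does worse: for smooth $G$, the worst-case factor of its stationary points is exactly $(1-2\rho^2)^{-2}$ when $\rho<1/\sqrt2$. For every $\rho>1/\sqrt2$, there can be spurious local minima even on noise-free data. We also give a dimension-free rate for data from an admissible kernel with centred noise, and treat unknown scalar non-linearities by passing to Urysohn kernels.

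## 1. Introduction

Implicit models define their output as the solution of a learned equation [1]. Georgiou, Siettos and Yannacopoulos [2] proposed such a model for operator learning, the FREDINO. Its forward pass is the fixed point iteration for a Fredholm equation of the second kind, and its kernel and non-linearity are fitted to input–output pairs. Their approximation theorems concern the existence of accurate contractive models, and leave open whether training finds one. For implicit models in general, global convergence of gradient methods is known for linear [3], heavily over-parameterized [4] and single-index [5] architectures. On the negative side, fitting solutions of convex programs to noisy observations is NP-hard [6]. Jacobian-free back-propagation [7] differentiates only the last iteration. It has mainly been studied as a cheap but biased substitute for the gradient, with guarantees on descent or on the size of the bias [7, 8, 9].

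Here we show that, for contractive integral equations, this substitute has a better worst-case guarantee than the gradient itself. Throughout, the whole solution $f$ is observed, possibly on a grid and with noise. The trainable parameter is the kernel, restricted to a convex set of $\rho$-contractions in $L^2$. We compare the loss that is reached with the global minimum over this set.

- With bounded features $G(f)$, Jacobian-free training achieves every ratio above $1/(1-\rho^2)$ (Theorem 3.2). The data need not come from the model.
- Unless P = NP, no polynomial-time method achieves a ratio below $1/(1-\rho^2)$ for all vector-valued equations under an operator-norm constraint (Theorem 4.3). For scalar ReLU equations, the ratio must grow at least like a power of $1/(1-\rho)$ (Theorem 4.4).
- For smooth $G$ on a grid, the worst ratio at a stationary point of the loss is $(1-2\rho^2)^{-2}$ if $\rho<1/\sqrt2$, and infinite otherwise (Theorem 5.1).

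At $\rho=0.7$, for instance, the two worst-case ratios are about $1.96$ and $2500$.

Several ingredients have a history. In adaptive identification, updates that ignore the feedback Jacobian have long been analysed for correctly specified models under positivity conditions [10, 11]. The GLMtron [12] likewise ignores the derivative of a monotone link. Our telescoping argument is the one used for the Widrow–Hoff rule [13]. The constant $1-\rho^2$ also appears in temporal-difference learning [14], where the operator is given and the solution is restricted. The hardness proofs use the smooth Label Cover method of [15, 16] and the sparse-solution method of [17]. To our knowledge, the guarantee for arbitrary data, its optimality, and the threshold $1/\sqrt2$ are new.

Section 2 fixes the setting. Section 3 proves the guarantees and extends them to noisy data, unknown non-linearities and semilinear elliptic PDEs. Section 4 proves the hardness results, Section 5 treats the exact gradient, and Section 6 concludes.

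## 2. Mathematical formulation and background

### 2.1 Contractive integral operators and the training problem

Let $\mathcal D$ be a bounded domain of any dimension with normalized Lebesgue measure, or a grid of $N$ nodes with equal weights. Put $\mathcal H=L^2(\mathcal D;\mathbb R^m)$. Let $G:\mathbb R^m\to E$ be continuous with at most linear growth, where $E$ is a separable Hilbert space; usually $E=\mathbb R^m$. We consider

$$f(x)=g(x)+\int_{\mathcal D}K(x,z)\,G(f(z))\,dz,\qquad\text{in short}\qquad f=g+KG(f).\tag{2.1}$$

We identify a square-integrable kernel with a Hilbert–Schmidt operator $L^2(\mathcal D;E)\to\mathcal H$. Its $L^2$ norm is $\|K\|_2$ and its operator norm is $\|K\|_{\rm op}$. On a grid we identify $K$ with the matrix $(K(z_i,z_j)/N)$, so that these become the Frobenius and spectral norms.

**Definition 2.1 (Admissible set).** Let $0<\rho<1$. A non-empty closed convex set $\mathcal C$ of kernels is *$\rho$-admissible* if

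$$\|KG(f)-KG(f')\|\le\rho\|f-f'\|\qquad\text{for all }K\in\mathcal C,\ f,f'\in\mathcal H .$$

If $G$ is 1-Lipschitz, both $\{\|K\|_{\rm op}\le\rho\}$ and $\{\|K\|_2\le\rho\}$ are admissible. The second is the type of constraint used in [2].

When $KG$ is a $\rho$-contraction, (2.1) has a unique solution $S_Kg$. For every $y\in\mathcal H$,

$$(1-\rho)\|S_Kg-y\|\le\|y-g-KG(y)\|\le(1+\rho)\|S_Kg-y\|.\tag{2.2}$$

A *batch* is a finitely supported probability measure $\nu$ on pairs $(g,y)\in\mathcal H\times\mathcal H$. Its loss is

$$\mathcal L_\nu(K)=\int\|S_Kg-y\|^2\,d\nu(g,y).$$

Minimizing the mean square of the middle term of (2.2) is a convex problem, but (2.2) guarantees for it only the ratio $(1+\rho)^2/(1-\rho)^2$.

**Definition 2.2 (Approximation ratio).** Fix a rational $\rho$ and a 1-Lipschitz, polynomial-time computable map $G:\mathbb R^m\to\mathbb R^m$. An instance of $\mathrm{Train}(G,\rho)$ consists of a grid, a list of rational data pairs with uniform measure $\nu$, and a tolerance $\varepsilon>0$. An algorithm *has ratio $c$* if it returns a kernel with $\|K\|_{\rm op}\le\rho$ and

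$$\mathcal L_\nu(K)\le c\min_{\|K'\|_{\rm op}\le\rho}\mathcal L_\nu(K')+\varepsilon,$$

in time polynomial in the input length, the largest data entry and $1/\varepsilon$.

### 2.2 Back-propagation and Jacobian-free training

Write $u\otimes\phi$ for the kernel $u(x)\phi(z)^{\top}$. Then $\langle u\otimes\phi,K\rangle=\langle u,K\phi\rangle$ and $\|u\otimes\phi\|_2=\|u\|\|\phi\|$. On a grid, for continuously differentiable $G$, back-propagation computes

$$\tfrac12\nabla\mathcal L_\nu(K)=\int\big[(I-J^{\top})^{-1}(f-y)\big]\otimes G(f)\,d\nu,\qquad f=S_Kg,\quad J=K\,DG(f).$$

The Jacobian-free direction omits the inverse:

$$\mathcal V_\nu(K)=\int(f-y)\otimes G(f)\,d\nu,\qquad f=S_Kg .$$

It needs only the forward pass and no derivative of $G$. Given batches $\nu_1,\nu_2,\dots$, a step $\eta>0$ and $K_1\in\mathcal C$, *Jacobian-free training* is the iteration

$$K_{t+1}=\Pi_{\mathcal C}\big(K_t-\eta\,\mathcal V_{\nu_t}(K_t)\big),\tag{2.3}$$

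where $\Pi_{\mathcal C}$ is the nearest-point projection for $\|\cdot\|_2$. Every iterate defines a contraction.

## 3. Global guarantees for Jacobian-free training

The guarantees rest on the following inequality.

**Lemma 3.1.** Suppose that $K^\circ G$ is a $\rho$-contraction, and let $f^\circ=S_{K^\circ}g$. For all $f,y\in\mathcal H$, the residual $r=f-g-K^\circ G(f)$ satisfies

$$\|r-(f-f^\circ)\|\le\rho\|f-f^\circ\|,\tag{3.1}$$

$$2\langle f-y,r\rangle\ge(1-\rho^2)\|f-y\|^2-\|f^\circ-y\|^2.\tag{3.2}$$

*Proof.* Put $e=f-f^\circ$, $u=f-y$ and $w=K^\circ G(f)-K^\circ G(f^\circ)$. Then $r=e-w$ and $\|w\|\le\rho\|e\|$, which is (3.1). Moreover,

$$2\langle u,e\rangle=\|u\|^2+\|e\|^2-\|f^\circ-y\|^2,\qquad 2\langle u,w\rangle\le\rho^2\|u\|^2+\|e\|^2 .$$

Subtracting gives (3.2). ∎

**Theorem 3.2 (Global guarantee on arbitrary data).** Let $\mathcal C$ be $\rho$-admissible. Suppose that $\|G(f)\|\le R$ for all solutions $f$ computed in (2.3). Then, for all batches, all $K_1,K^\circ\in\mathcal C$ and all $T$,

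$$(1-\rho^2-\eta R^2)\sum_{t=1}^T\mathcal L_{\nu_t}(K_t)\le\sum_{t=1}^T\mathcal L_{\nu_t}(K^\circ)+\frac{\|K_1-K^\circ\|_2^2}{\eta}.\tag{3.3}$$

In particular, let $\nu_t=\nu$, $c>1/(1-\rho^2)$ and $\eta=(1-\rho^2-1/c)/R^2$. Then:

1. $\displaystyle\min_{t\le T}\mathcal L_\nu(K_t)\le c\,\mathcal L_\nu(K^\circ)+\frac{c\,\|K_1-K^\circ\|_2^2}{\eta T}$.
2. If some kernel in $\mathcal C$ fits the data exactly, then $\sum_t\mathcal L_\nu(K_t)<\infty$, so the loss tends to zero.

*Proof.* If $f=S_Kg$, the residual in Lemma 3.1 equals $(K-K^\circ)G(f)$. Integrating (3.2) therefore gives

$$2\langle\mathcal V_\nu(K),K-K^\circ\rangle\ge(1-\rho^2)\mathcal L_\nu(K)-\mathcal L_\nu(K^\circ).\tag{3.4}$$

Write $\mathcal V_t=\mathcal V_{\nu_t}(K_t)$. The projection is non-expansive and fixes $K^\circ$, so

$$\|K_{t+1}-K^\circ\|_2^2\le\|K_t-K^\circ\|_2^2-2\eta\langle\mathcal V_t,K_t-K^\circ\rangle+\eta^2\|\mathcal V_t\|_2^2.\tag{3.5}$$

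By Jensen's inequality, $\|\mathcal V_t\|_2^2\le R^2\mathcal L_{\nu_t}(K_t)$. Inserting this and (3.4) into (3.5), and summing over $t$, gives (3.3). Both items follow. ∎

**Corollary 3.3.** For every $G$ as in Definition 2.2 and every $c>1/(1-\rho^2)$, Jacobian-free training has ratio $c$ for $\mathrm{Train}(G,\rho)$.

*Proof.* If $f=S_Kg$, then $\|G(f)\|\le\|G(g)\|+\rho\|G(f)\|$. Hence any $R\ge\max_i\|G(g_i)\|/(1-\rho)$ is valid. With $K_1=0$ we have $\|K_1-K^\circ\|_2^2\le Nm$, so polynomially many steps suffice. The projection clips the singular values at $\rho$.

Finite precision is harmless. After $M$ Picard layers, the defect $d=f-g-KG(f)$ has norm at most $\rho^MR$. It changes the left side of (3.2) by at most $2\|f-y\|\|d\|$. An error $\delta$ in the projection, keeping the iterate feasible, adds $O(\delta\sqrt{Nm}+\delta^2)$ to (3.5). Inverse-polynomial precision therefore suffices. ∎

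### 3.1 Noisy observations

For centred noise, the error tends to zero.

**Theorem 3.4 (Dimension-free rate).** Under the assumptions of Theorem 3.2, let each batch be one pair $(g_t,y_t)$, where $y_t=S_{K^*}g_t+\xi_t$ and $K^*\in\mathcal C$. Suppose that, given $g_t$ and the past, $\xi_t$ has mean zero and $\mathbb E\|\xi_t\|^2\le\sigma^2$. Let $\|K_1-K^*\|_2\le B$ and $\eta=\min\{(1-\rho)/R^2,\ B/(R\sigma\sqrt n)\}$. Then

$$\frac1n\sum_{t=1}^n\mathbb E\|S_{K_t}g_t-S_{K^*}g_t\|^2\le\frac{B^2R^2}{(1-\rho)^2n}+\frac{2BR\sigma}{(1-\rho)\sqrt n}.$$

If the pairs are independent and identically distributed, the left side is the expected test error of a uniformly chosen iterate.

*Proof.* Put $f_t=S_{K_t}g_t$, $e_t=f_t-S_{K^*}g_t$ and $r_t=(K_t-K^*)G(f_t)$. These are determined by $g_t$ and the past. By (3.1),

$$\mathbb E\langle\mathcal V_t,K_t-K^*\rangle=\mathbb E\langle e_t,r_t\rangle\ge(1-\rho)\,\mathbb E\|e_t\|^2 .$$

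Also $\mathbb E\|\mathcal V_t\|_2^2\le R^2(\mathbb E\|e_t\|^2+\sigma^2)$. Summing (3.5) and using $\eta R^2\le1-\rho$ gives

$$(1-\rho)\sum_t\mathbb E\|e_t\|^2\le B^2/\eta+\eta R^2\sigma^2n .$$

The choice of $\eta$ gives the claim. ∎

### 3.2 Training without the contraction constraint

For general features it may be hard to project onto a set of contractions. The guarantee survives without this projection if we use Krasnosel'skii–Mann layers and average over them. The averaging device is borrowed from expected variational inequalities [18].

Let $\kappa=M^{-1/2}$, $f^0=g$ and $f^{k+1}=(1-\kappa)f^k+\kappa\,(g+KG(f^k))$. Define

$$\widetilde{\mathcal L}_\nu(K)=\frac1M\sum_{k<M}\int\|f^k-y\|^2d\nu,\qquad\widetilde{\mathcal V}_\nu(K)=\frac1M\sum_{k<M}\int(f^k-y)\otimes G(f^k)\,d\nu .$$

By convexity, the output $M^{-1}\sum_{k<M}f^k$ has loss at most $\widetilde{\mathcal L}_\nu(K)$.

**Theorem 3.5.** Suppose that $\|G(f)\|\le R$ for all $f$. Run (2.3) from $K_1=0$, with $\widetilde{\mathcal V}$ in place of $\mathcal V$ and with $\mathcal C=\{\|K\|_2\le B\}$, where $B$ is arbitrary. For every $K^\circ\in\mathcal C$ such that $K^\circ G$ is a $\rho$-contraction,

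$$(1-\rho^2-\eta R^2)\sum_{t\le T}\widetilde{\mathcal L}_{\nu_t}(K_t)\le\sum_{t\le T}\mathcal L_{\nu_t}(K^\circ)+\frac{B^2}\eta+\frac1{\sqrt M}\sum_{t\le T}\Big(4B^2R^2+\int\|g-y\|^2d\nu_t\Big).$$

The iterates $K_t$ need not define contractions.

*Proof.* Fix $K\in\mathcal C$ and put $d^k=f^k-g-KG(f^k)$. By induction $\|f^k-g\|\le BR$, so $\|d^k\|\le2BR$. Since $f^{k+1}=f^k-\kappa d^k$, telescoping $\|f^k-y\|^2$ yields

$$\frac2M\sum_{k<M}\langle f^k-y,d^k\rangle\le\frac{\|g-y\|^2+4B^2R^2}{\sqrt M}.$$

We have $(K-K^\circ)G(f^k)=r^k-d^k$, where $r^k$ is the residual of Lemma 3.1 at $f^k$. Thus (3.4) holds for $\widetilde{\mathcal V}_\nu(K)$ and $\widetilde{\mathcal L}_\nu(K)$, up to the integral of the last bound. Now sum (3.5) as before. ∎

### 3.3 Unknown non-linearities and elliptic PDEs

In [2], the scalar non-linearity is learned as well. To cover this, fix $b>0$ and take $E=\mathbb R\oplus L^2(-b,b)$. Let $\Gamma(t)=(1,\chi_t)$, where $\chi_t(s)$ equals $1$ for $0<s<t$, equals $-1$ for $t<s<0$, and vanishes otherwise. Then $\|\Gamma(t)\|^2\le1+b$. For any Lipschitz $G$,

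$$\langle(G(0),G'),\Gamma(t)\rangle=G\big(\max\{-b,\min\{t,b\}\}\big).\tag{3.6}$$

A kernel $A=(A_0,A_1)$ for the features $\Gamma$ defines an operator of Urysohn type. Let

$$\mathcal C_U=\Big\{A:\ \int_{\mathcal D}\operatorname*{ess\,sup}_{s}\|A_1(\cdot,z,s)\|_{L^2(\mathcal D)}^2\,dz\le\rho^2\Big\}.$$

**Corollary 3.6 (Unknown kernel and non-linearity).** The set $\mathcal C_U$ is $\rho$-admissible for $\Gamma$. Train on it from $A=0$, and let $R^2=1+b$. In Theorems 3.2 and 3.4, the reference model may then be any pair $(K,G)$ such that $\|K\|_2\le\rho$, $G$ is 1-Lipschitz, and the solutions for the given inputs take values in $[-b,b]$. Its squared distance from the initialization is at most $\rho^2(G(0)^2+2b)$.

*Proof.* The set is convex. It is closed by Fatou's lemma, applied along a subsequence that converges for almost every $(z,s)$. Let $a(z)^2$ denote the essential supremum above. The inequalities of Minkowski and Cauchy–Schwarz give

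$$\|A\Gamma(f)-A\Gamma(f')\|\le\int a(z)|f(z)-f'(z)|\,dz\le\rho\|f-f'\|.$$

The kernel $A=K(x,z)\,(G(0),G')$ lies in $\mathcal C_U$ and satisfies the stated norm bound. By (3.6), it has the same solutions as $(K,G)$ on the given inputs. ∎

The learned operator is contractive, but it need not factor as one kernel times one non-linearity.

**Example 3.7 (Semilinear elliptic PDEs).** On a bounded domain in dimension at most three, consider

$$-\operatorname{div}(a\nabla u)+\psi(u)=h,\qquad u\in H_0^1 .$$

The bounded symmetric coefficient $a\ge a_0I$, with $a_0>0$, is unknown. So is the non-decreasing $L$-Lipschitz function $\psi$. We observe exact pairs $(h,u)$ with $\|h\|\le1$ and $|u|\le b$.

Put $\lambda=L/2$ and $\Phi=(\lambda-\operatorname{div}a\nabla)^{-1}$. Then $u=\Phi(\lambda u-\psi(u))+\Phi h$. If $\mu_j$ are the Dirichlet eigenvalues of $-\Delta$, the eigenvalues of $\Phi$ are at most $(\lambda+a_0\mu_j)^{-1}$. Hence $\Phi$ is Hilbert–Schmidt, and the equation is contractive with $\rho=\lambda/(\lambda+a_0\mu_1)$.

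The proofs above are unchanged if the features also depend on the input. We may therefore apply Theorem 3.5 with $g=0$, features $(\Gamma(f),h)$, a sufficiently large $B$ and $\eta=(1-\rho^2)/(2R^2)$. The mean squared prediction error over $n$ successive samples is $O(n^{-1}+M^{-1/2})$, with no smallness condition on $L$.

## 4. Optimality of the approximation ratio

In Sections 4 and 5 we work on grids, write $|\cdot|$ for the Euclidean norm, and use the *total loss* $\sum_i|S_Kg_i-y_i|^2$. This rescaling does not affect ratios.

A *Label Cover* instance consists of a regular graph, label sets $[q]$ and $[k]$, and a map $\pi_{ev}:[q]\to[k]$ for each edge $e$ and endpoint $v$. A labelling $\ell$ satisfies $e=\{v,w\}$ if $\pi_{ev}(\ell(v))=\pi_{ew}(\ell(w))$. The *value* of the instance is the largest fraction of edges that a labelling satisfies. We use two known results.

**Theorem 4.1 (Hardness of Label Cover).**

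1. ([15]; see also [16].) For every $\xi>0$ there is an integer $\Delta$ with the following property. For every $J$ there are $q,k$ such that it is NP-hard to distinguish value $1$ from value at most $\xi$, on instances where:
   - (a) each fibre of each $\pi_{ev}$ has at most $\Delta$ elements;
   - (b) for each vertex $v$ and labels $i\ne i'$, at most a fraction $1/J$ of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$;
   - (c) any fraction $\delta$ of the vertices spans at least a fraction $\delta^2/2$ of the edges.
2. ([19, 20].) There is a constant $c_0$ such that, for every $\xi\in(0,1/2)$, the same distinction without (a)–(c) is NP-hard with $k\le q\le\xi^{-c_0}$.

In item 2, the usual bi-regular bipartite instances are made regular by duplicating vertices.

For an instance with $N$ vertices, let $V\subset(\mathbb R^q)^N$ be the subspace of all $t=(t_v)$ such that

$$\sum_{i\in\pi_{ev}^{-1}(j)}t_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}t_w(i)\qquad\text{for all }e=\{v,w\},\ j\in[k].\tag{4.1}$$

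The next lemma is the argument of [16] in the form that we need.

**Lemma 4.2.** For every $\gamma\in(0,1)$ there is $q$ such that, given $V$, it is NP-hard to distinguish the following cases.

- **Yes:** $V$ contains a vector $t^\circ$ all of whose blocks are standard basis vectors.
- **No:** every $t\in V$ satisfies $N^{-1}\sum_v\|t_v\|_\infty\le\gamma|t|/\sqrt N$.

*Proof.* Put $\beta=\gamma/4$ and $\delta=\gamma^2/4$. Apply Theorem 4.1(1) with $\xi<\delta^2\beta^8/64$. Then put $M=16\Delta^2/\beta^4$ and take $J\ge8M^2/\delta^2$. A labelling that satisfies all edges gives $t^\circ$.

Suppose that some $t\in V$ has $|t|^2=N$ and $N^{-1}\sum_v\|t_v\|_\infty>\gamma$. We show that the value exceeds $\xi$. Let $U$ be the set of vertices with $\|t_v\|_\infty\ge\beta$ and $|t_v|\le1/\beta$. The other vertices contribute at most $2\beta=\gamma/2$ to the average. By Cauchy–Schwarz, $|U|\ge\delta N$.

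For $v\in U$, put

$$A_v=\{i:|t_v(i)|\ge\beta/(4\Delta)\},\qquad B_v=\{i:|t_v(i)|\ge\beta/2\}.$$

Then $|A_v|\le M$ and $1\le|B_v|\le4/\beta^4$. Call an edge $e=\{v,w\}$ inside $U$ *good* if $\pi_{ev}$ is injective on $A_v$ and $\pi_{ew}$ is injective on $A_w$. By (b), (c) and regularity, the good edges form a fraction at least $\delta^2/2-2M^2/J\ge\delta^2/4$ of all edges.

On a good edge, choose $i$ with $|t_v(i)|\ge\beta$ and let $j=\pi_{ev}(i)$. By (a), the labels outside $A_v$ or $A_w$ contribute at most $\beta/4$ to the corresponding side of (4.1). The left side therefore has modulus at least $3\beta/4$. The right side contains at most one label of $A_w$, so it contains a label of $B_w$.

Now label each $v\in U$ independently and uniformly from $B_v$. The expected fraction of satisfied edges is at least $(\delta^2/4)(\beta^8/16)>\xi$. ∎

### 4.1 The sharp threshold for vector-valued equations

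**Theorem 4.3 (Optimality of Jacobian-free training).** Let $\rho\in(0,1)$ be rational and let $c<1/(1-\rho^2)$. There are an integer $m$ and a piecewise linear 1-Lipschitz map $G:\mathbb R^m\to\mathbb R^m$ such that no algorithm has ratio $c$ for $\mathrm{Train}(G,\rho)$, unless P = NP.

*Proof.* Fix $\varepsilon\in(0,1)$ with $c(1-\rho^2+\varepsilon)<1-\varepsilon$. From an instance of Lemma 4.2 we construct data of polynomial size and magnitude. Their minimal total loss will be at most $(1-\rho^2+\varepsilon)N$ in the Yes case and at least $(1-\varepsilon)N$ in the No case. This proves the theorem.

**1. The non-linearity.** Choose a rational $a\in(0,\sqrt{1-\rho^2})$ so close to $\sqrt{1-\rho^2}$ that

$$\tau:=\frac{\rho a}{1-\rho^2}\qquad\text{satisfies}\qquad\frac1{1+\tau^2}\le1-\rho^2+\varepsilon .$$

Choose rationals $\gamma,\omega>0$ with

$$\omega^2\le\rho,\qquad a^2+\rho^2+\omega^2\le1,\qquad\gamma+12\omega/\rho\le(1-\rho^2)\varepsilon/2 .$$

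Take $q$ from Lemma 4.2 and let $m=q+2$. For $(t,s,p)\in\mathbb R^q\times\mathbb R\times\mathbb R$, set

$$G(t,s,p)=\big(\omega t,\ a\max_it(i)+\rho s,\ \omega p\big).$$

Its squared Lipschitz constant is at most $a^2+\rho^2+\omega^2\le1$. It is a bijection with an explicit piecewise linear inverse.

**2. The data.** Use one node per vertex. Let $\mathbf 1_s$ and $\mathbf 1_p$ be the states that equal $(0,1,0)$ and $(0,0,1)$, respectively, at every node. Put $b=\mathbf 1_p/\sqrt N$. Let $P$ be the orthogonal projection onto the orthogonal complement of

$$W=\{(t,0,0):t\in V\}\oplus\mathbb Rb,$$

and let $K_0=\rho P$. Both $P$ and $bb^\top$ are rational matrices. The *main pair* is

$$g_0=\frac{\mathbf 1_p}{\rho\omega},\qquad y_0=g_0+\mathbf 1_s .$$

With $\Lambda=2N/\omega^2$, we add for $i=1,\dots,Nm$ the *pinning pairs*

$$y_i=G^{-1}(\phi_i),\qquad g_i=y_i-K_0\phi_i,\qquad\text{where }\phi_i=\Lambda(I-bb^\top)e_i .$$

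Write $S_Kg_0=g_0+h$. Since $G(g_0+h)=\mathbf 1_p/\rho+G(h)$, the state $h$ is the unique solution of

$$h=w+KG(h),\qquad w=K\mathbf 1_p/\rho.\tag{4.2}$$

The loss of the main pair is $|h-\mathbf 1_s|^2$.

**3. The Yes case.** Let $\lambda=\tau/(1+\tau^2)\le1/2$ and

$$K=K_0+\frac{\rho\lambda}{\sqrt N}\,(t^\circ,0,0)\,b^\top .$$

The second term maps $W$ into $W$, vanishes on $W^\perp$, and has norm $\rho\lambda$. Hence $\|K\|_{\rm op}\le\rho$. The pinning pairs are fitted exactly, because $\phi_i\perp b$.

Since $\rho(a+\rho\tau)=\tau$, the state $h=\lambda(t^\circ,0,0)+\tau\lambda\mathbf 1_s$ solves (4.2). The total loss is

$$N\big(\lambda^2+(1-\tau\lambda)^2\big)=\frac N{1+\tau^2}\le(1-\rho^2+\varepsilon)N .$$

**4. The No case.** Let $\|K\|_{\rm op}\le\rho$. We may assume that the total loss is at most $N$. Decompose

$$K=K_0+Z+(Kb)b^\top,\qquad Z=(K-K_0)(I-bb^\top).$$

By (2.2), the pinning pairs contribute at least $\Lambda^2\|Z\|_2^2/4$. Thus $\|Z\|_{\rm op}\le\omega^2$.

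Let $x\in W^\perp$ be a unit vector. Then $K^\top x=(\rho x+Z^\top x)+\langle Kb,x\rangle b$, and the two summands are orthogonal. Therefore

$$\rho^2\ge(\rho-\omega^2)^2+\langle Kb,x\rangle^2 .$$

It follows that $|PKb|\le2\omega$, and so $|Pw|\le2\omega\sqrt N/\rho$.

Write $h=(t,s,p)$. The bound on the loss gives $|t|\le\sqrt N$ and $|h|\le2\sqrt N$. Put $\varphi_v=a\max_it_v(i)+\rho s_v$. Then $G(h)=(0,\varphi,0)+\omega(t,0,p)$, where $(0,\varphi,0)\in W^\perp$ and $|\varphi|\le|h|$. Equation (4.2) becomes

$$h=(I-P)w+\rho\,(0,\varphi,0)+z,\qquad|z|\le\Big(\frac{2\omega}\rho+2\omega^2+2\omega\Big)\sqrt N\le\frac{6\omega}\rho\sqrt N .$$

The $t$-component shows that $t$ is within $6\omega\sqrt N/\rho$ of its orthogonal projection onto $V$. By the No condition,

$$\frac1N\sum_v\|t_v\|_\infty\le\gamma+6\omega/\rho .$$

The $s$-component reads $(1-\rho^2)s_v=\rho a\max_it_v(i)+z_{s,v}$. Averaging over $v$ gives

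$$\frac1N\sum_vs_v\le\frac{\gamma+12\omega/\rho}{1-\rho^2}\le\frac\varepsilon2 .$$

The loss is therefore at least $\sum_v(1-s_v)^2\ge(1-\varepsilon)N$. ∎

### 4.2 Scalar equations

For scalar equations we prove a weaker bound, which holds for a standard non-linearity and for either norm constraint.

**Theorem 4.4.** Let $m=1$ and $G(t)=\max\{t,0\}$. There is an absolute constant $c_1>0$ such that, for every rational $\rho<1$ close enough to $1$, no algorithm has ratio $(1-\rho)^{-c_1}$ for $\mathrm{Train}(G,\rho)$, unless P = NP. The same holds under the constraint $\|K\|_2\le\rho$.

*Proof.* Put $\delta=2(1-\rho)$. Apply Theorem 4.1(2) with $\xi=(2\delta)^{1/(2c_0)}$, so that $q^{-2}\ge2\delta$. Let the instance have $n$ vertices, and put $Q=nq$. Let $X\subset\mathbb R^Q$ be the affine space defined by (4.1) and by $\sum_ix_v(i)=1$ for all $v$. If $X$ is empty, the value is less than $1$, so we assume that it is not.

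**1. Sparsity.** If the value is $1$, then $X$ contains a $0/1$ vector $x^\circ$ with $n$ ones. Suppose that the value is at most $\xi$, and let $x\in X$. List at each vertex the labels with $|x_v(i)|\ge q^{-2}$, and let $\ell$ be the average list size.

On each edge, some sum in (4.1) is at least $1/q$. The two lists therefore contain a pair that satisfies the edge. On at least half of the edges, both lists have size at most $4\ell$. Choosing labels at random from the lists gives $\xi\ge1/(32\ell^2)$. Thus every $x\in X$ has at least $n/\sqrt{32\xi}$ entries of modulus at least $2\delta$.

**2. The data.** Let $\bar x$ be the point of $X$ of least norm, and let $\Pi$ be the orthogonal projection onto $X-\bar x$. Put $a_i=(\Pi e_i,-\Pi e_i)\in\mathbb R^{2Q}$. Then $X$ consists of the vectors $(\bar x_i+\langle a_i,\theta\rangle)_{i\le Q}$ with $\theta\in\mathbb R^{2Q}$.

States have the form $(f_0,f')\in\mathbb R\times\mathbb R^{2Q}$. Let $\Lambda_1=n/(1-\rho)$ and $\Lambda_2=\Lambda_1+Q+1$. The main pairs are

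$$g_i=(\delta-\bar x_i,\ \Lambda_2\mathbf 1+\Lambda_1a_i),\qquad y_i=(1,\ \Lambda_2\mathbf 1+\Lambda_1a_i),\qquad i\le Q .$$

We add two pinning pairs: $y=\Lambda_3(1,0)$ with $g=\delta y$, and $y=g=\Lambda_3(0,\mathbf 1)$. The number $\Lambda_3$ is chosen below. We shall use the scalar equation

$$f_0=\delta-x+(1-\delta)G(f_0).\tag{4.3}$$

Its solution is $1$ for $x=0$ and $\delta-1$ for $x=1$. It satisfies $|f_0-1|\ge1$ whenever $|x|\ge\delta$.

**3. Value one.** Let $\theta=(x^\circ,-x^\circ)/2$, which is orthogonal to $\mathbf 1$. Let $K$ have first row $(1-\delta,-\theta/\Lambda_1)$ and no other non-zero rows. Then $\|K\|_2\le\rho$, and the pinning pairs are fitted exactly. For the $i$-th main pair, $f'$ is exact and $f_0$ solves (4.3) with $x=x_i^\circ$. The total loss is at most $4n$.

**4. Value at most $\xi$.** Let $\|K\|_{\rm op}\le\rho$, and suppose that the total loss is at most $Q$. By (2.2), the vectors $K(1,0)-(1-\delta)(1,0)$ and $K(0,\mathbf 1)$ have norm at most $2\sqrt Q/\Lambda_3$. For each main pair, $|f_0|\le1+\sqrt Q$ and all entries of $f'$ are positive. With $h=f'-\Lambda_2\mathbf 1$, equation (2.1) reads

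$$h=\Lambda_1a_i+K'h+z',\qquad f_0=\delta-\bar x_i+(1-\delta)G(f_0)+\langle w,h\rangle+z_0 .$$

Here $K'$ and $w$ are blocks of $K$, and $|z|\le2\sqrt Q(1+\sqrt Q+\Lambda_2)/\Lambda_3$. We choose $\Lambda_3$, of polynomial size, so that $|z|\le\delta(1-\rho)$.

Let $x\in X$ correspond to $\theta=-\Lambda_1(I-K')^{-\top}w$. Eliminating $h$ shows that $f_0$ solves (4.3) with a parameter within $\delta$ of $x_i$. By step 1, the total loss is at least $n/\sqrt{32\xi}$. This number is at most $Q$, so the same bound holds when the loss exceeds $Q$.

The ratio between the two cases is at least $1/(4\sqrt{32\xi})$. For $\rho$ near $1$, this exceeds $(1-\rho)^{-1/(5c_0)}$. ∎

## 5. Local minima of the training loss

We now turn to the exact gradient. A kernel $K\in\mathcal C$ is *stationary* if $\langle\nabla\mathcal L(K),K'-K\rangle\ge0$ for all $K'\in\mathcal C$.

**Theorem 5.1 (The threshold $1/\sqrt2$).** Consider equations on a grid, and let $\mathcal L$ be the total loss.

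1. Let $G$ be continuously differentiable, let $\mathcal C$ be $\rho$-admissible, and let $\rho<1/\sqrt2$. Every stationary $K$ satisfies $\mathcal L(K)\le(1-2\rho^2)^{-2}\inf_{\mathcal C}\mathcal L$.
2. Let $\rho\le1/\sqrt2$ and $c<(1-2\rho^2)^{-2}\in(1,\infty]$. There are a scalar equation on three nodes with smooth 1-Lipschitz $G$, a data set, and kernels $K,K_0$ in $\{\|\cdot\|_2<\rho\}$, such that $K$ is a local minimizer and $\mathcal L(K)>c\,\mathcal L(K_0)$.
3. For every $\rho\in(1/\sqrt2,1)$ there is such an example with $\mathcal L(K)>0=\mathcal L(K_0)$.

In items 2 and 3, the gradient flow started from a non-empty open set remains in a compact set on which the same lower bound for $\mathcal L$ holds.

*Proof.* **1.** Let $K^\circ\in\mathcal C$ and $\alpha=\arcsin\rho<\pi/4$. Stack all samples into one vector, and put

$$f=S_Kg,\qquad u=f-y,\qquad e=f-S_{K^\circ}g,\qquad r=(K-K^\circ)G(f),\qquad v=(I-J)^{-1}r,$$

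where $J=K\,DG(f)$ has norm at most $\rho$. We may assume $u\ne0$ and $e\ne0$. Then $r$ and $v$ are non-zero too.

The derivative of $f$ in the direction $K^\circ-K$ is $-v$. Stationarity therefore gives $\langle u,v\rangle\le0$. We have $|r-e|\le\rho|e|$ by (3.1), and $|r-v|\le\rho|v|$. Hence $r$ makes an angle at most $\alpha$ with each of $e$ and $v$. The angle between $u$ and $e$ is thus at least $\pi/2-2\alpha$, and

$$\mathcal L(K^\circ)=|u-e|^2\ge|u|^2\cos^22\alpha=(1-2\rho^2)^2\mathcal L(K).$$

**2 and 3.** Now take $\alpha\in(0,\pi/2)$ with $\sin\alpha$ slightly less than $\rho$, and let $\tau=\tan\alpha$. For a large constant $A$, define

$$G_0(t)=\begin{cases}-t-2,&t\le-1,\\ t,&-1\le t\le1,\\ 2-t,&1\le t\le3,\\ \min\{t-4,A\},&t\ge3,\end{cases}\qquad K_\theta=\begin{pmatrix}0&0&\theta_1/A\\ \sin\alpha\cos\alpha&\sin^2\alpha&\theta_2/A\\ 0&0&\theta_3/A\end{pmatrix}.$$

For large $A$, we have $\|K_\theta\|_2<\rho$ whenever $|\theta|\le3$. Let $G$ be the convolution of $G_0$ with a narrow even mollifier, so that $G=G_0$ away from the corners.

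Fix a parameter $s\ge0$. The two main pairs are

$$g^\pm=\big(-1\pm1,\ \tfrac A2\cos^2\alpha+4\sin^2\alpha,\ A+10\big),\qquad y^\pm=\big(-1\pm1+s\sin\alpha,\ \tfrac A2\mp s\cos\alpha,\ A+10\big).$$

Put $h(\theta_1)=1-|\theta_1-1|$. Suppose that $\theta_1\in[0,2]$ lies outside the smoothing zone around $1$, and that $\theta_2,\theta_3$ are small. Substitution in (2.1) gives

$$S_{K_\theta}g^\pm=\Big(-1\pm1+\theta_1,\ \tfrac A2+\frac{\theta_2}{\cos^2\alpha}\pm\tau h(\theta_1),\ A+10+\theta_3\Big).$$

The loss of the two main pairs is therefore

$$\mathcal L_1(K_\theta)=2\Big[(\theta_1-s\sin\alpha)^2+(\tau h(\theta_1)+s\cos\alpha)^2+\frac{\theta_2^2}{\cos^4\alpha}+\theta_3^2\Big].$$

In particular, $\mathcal L_1(K_0)=2s^2$. On the branch $h(\theta_1)=2-\theta_1$, this is a strictly convex quadratic. Its minimum is $2(s\cos2\alpha+2\sin\alpha)^2$, attained at $(\bar\theta,0,0)$, where

$$\bar\theta=2\sin^2\alpha+2s\sin\alpha\cos^2\alpha .$$

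For item 3, we have $\alpha>\pi/4$ and take $s=0$. Then $\bar\theta\in(1,2)$, the minimum on this branch is positive, and $\mathcal L_1(K_0)=0$.

For item 2, we have $\alpha<\pi/4$ and take $s$ slightly larger than $s_0=\cos2\alpha/(2\sin\alpha\cos^2\alpha)$. Again $\bar\theta\in(1,2)$. As $s\downarrow s_0$, the ratio of the two losses tends to $1/\cos^22\alpha$. This exceeds $c$ if $\sin\alpha$ is close enough to $\rho$.

In both cases, choose the mollifier narrower than $\min\{\bar\theta-1,1/2\}/2$, and put $\bar K=K_{(\bar\theta,0,0)}$.

It remains to control the first two columns. For $j=1,2$, add the pair $y=e_j/2$, $g=y-K_0y$, and let $\mathcal L_2$ be the loss of these two pairs. By (2.2), $\mathcal L_2$ vanishes exactly on the kernels $K_\theta$.

Choose a closed ball $\mathcal B\subset\{\|\cdot\|_2<\rho\}$ around $\bar K$. Take it so small that $\mathcal L_1$ satisfies the required lower bound on $\mathcal B$, and that $\bar K$ is the only minimizer of $\mathcal L_1$ on $\mathcal B\cap\{\mathcal L_2=0\}$. Then $\mathcal L_2$ is positive on the compact set $\partial\mathcal B\cap\{\mathcal L_1\le\mathcal L_1(\bar K)\}$.

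Repeat the two added pairs $n$ times. For large $n$, the total loss $\mathcal L=\mathcal L_1+n\mathcal L_2$ exceeds $\mathcal L(\bar K)$ everywhere on $\partial\mathcal B$. It therefore has a local minimizer inside $\mathcal B$, and the gradient flow started near $\bar K$ cannot leave $\mathcal B$. Since $\mathcal L(K_0)=\mathcal L_1(K_0)$, the proof is complete. ∎

On the data of item 3, Jacobian-free training over $\{\|K\|_2\le\rho\}$ with a small step drives the loss to zero from every initialization, by Theorem 3.2.

## 6. Conclusions & Discussion

The contraction constant of a FREDINO controls its training as well as its forward pass. For vector-valued equations under an operator-norm constraint, and assuming P ≠ NP, the polynomial-time approximation threshold over all 1-Lipschitz non-linearities is exactly $1/(1-\rho^2)$. Every ratio above it is achieved by an update that uses only the forward pass. The exact gradient has a strictly larger worst-case ratio for every $\rho$. The reason is visible in the proof of Theorem 5.1: inverting the Jacobian can double the angle $\arcsin\rho$.

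The results have the following limits. They use contraction in a Hilbert norm and observations of the whole solution. The kernel must enter linearly, as it does when one trains its grid values or the last layer of a kernel network, so training the inner weights of such a network is not covered. The hardness results concern algorithms that return a kernel in the prescribed class.

For scalar ReLU equations and $\rho$ near one, the threshold lies between $(1-\rho)^{-c_1}$ and $1/(1-\rho^2)$. We have not determined its exact value.
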